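# Contextual Bandits with Limited Adaptivity for Arbitrary Reward Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often a contextual bandit algorithm must change its policy when the action sets are adversarial and the mean reward lies in an arbitrary known class $\mathcal F$. Existing rarely-switching algorithms need linear-type structure or a small eluder dimension. We show that the answer is given by the sequential fat-shattering dimension $d_\epsilon$ of $\mathcal F$. Our algorithm `RS-GiniCB` makes $O(d_\epsilon)$ switches and matches the standard fully adaptive regret bounds up to a constant factor and an additive $O(\epsilon T)$. With $K$ actions and a finite class, it attains regret $O(\sqrt{KT\log|\mathcal F|})$ using $O(\log|\mathcal F|)$ switches, a number that does not grow with $T$. Conversely, for every class, an algorithm with $o(d_\epsilon/\log T)$ switches incurs regret $\Omega(\epsilon T)$ when actions of known value may be offered. For every convex class and constant $K$, these results and a matching statistical lower bound determine the tradeoff between regret and switches up to logarithmic factors. The upper bound extends to slates with nonlinear item models and to general interactive decision making. Finally, for logistic rewards we give a polynomial-time rarely-switching algorithm whose guarantees do not involve the non-linearity parameter $\kappa$ in any term.

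## 1 Introduction

In a contextual bandit problem, a learner repeatedly receives a set of actions, plays one of them, and observes a noisy reward. An action may be an advertisement, a treatment, or a slate of page components. Deploying a new policy in such applications is expensive, so one wants low regret from an algorithm that rarely changes its policy.

For adversarial action sets, this goal has been reached one reward model at a time. There are algorithms for linear rewards (Abbasi-Yadkori et al., 2011; Ruan et al., 2021), generalized linear models or GLMs (Sawarni et al., 2024), and multinomial logit models (Midigeshi et al., 2025). Most recently, Goyal et al. (2026) treated slate GLMs under a diversity assumption. All of these algorithms update when a design matrix has grown enough. Extensions to general function classes replace the dimension of this matrix by the eluder dimension.

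This approach has a limited reach. The eluder dimension of a finite class can be $|\mathcal F|-1$. It is exponential in the feature dimension for a single ReLU (Li et al., 2022), and it can be exponential in the parameter norm for logistic rewards (Bakhtiari et al., 2026). Fully adaptive algorithms such as `SquareCB` (Foster and Rakhlin, 2020) do not depend on it, but they change their policy in every round.

We therefore ask which reward models can be learned with few switches, and how many switches each of them needs.

### 1.1 Our Contributions

First, in Section 3, we present `RS-GiniCB`. It turns any online estimator with cumulative squared error $\beta$ into a bandit algorithm that makes at most $16d$ switches in expectation, where $d=\max\{1,d_\epsilon\}$. With $K$ actions per round, its regret is
$$O\big(\sqrt{KT(\beta+d)}+\epsilon T\big).$$
No structure is assumed on the class or on the action sets. In particular, $O(\log|\mathcal F|)$ switches suffice for a finite class, and $O(P\log T)$ suffice for any Lipschitz model with $P$ bounded parameters.

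The same algorithm handles large structured action sets and richer feedback. For finite model classes, it attains the decision-estimation bound of Foster et al. (2021), up to a constant, with $O(\log|\mathcal F|)$ switches. For i.i.d. action sets it also has a batched version.

Next, in Section 4, we present `RS-CentroidCB`, a polynomial-time algorithm for logistic rewards in dimension $D$ with parameter norm at most $S$. It makes $O(D\log(2ST))$ switches and has regret $O(S\sqrt{KDT\log(2ST)})$. Neither bound has a term involving $\kappa$, which is of order $e^S$ here.

Finally, in Section 5, we prove lower bounds that hold class by class. For convex classes and constant $K$, they give the following characterization, up to logarithmic factors:
$$\text{regret }\epsilon T\text{ is attainable with }M\text{ switches}\quad\Longleftrightarrow\quad d_\epsilon\lesssim\min\{M,\;T\epsilon^2\}.$$

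### 1.2 Related Work

**Limited Adaptivity:** For linear rewards and adversarial action sets, Ruan et al. (2021) show that about $D\log T$ switches are necessary and sufficient. For general classes, Kong et al. (2021), Xiong et al. (2024) and Zhao et al. (2024) bound both the regret and the number of switches by eluder-type dimensions. With i.i.d. contexts, $O(\log\log T)$ updates suffice for general classes and finitely many actions (Simchi-Levi and Xu, 2022). See Qin and Zhang (2026) and Yu and Oh (2026) for recent work in that setting. To our knowledge, no earlier rarely-switching guarantee covers general classes under adversarial contexts without an eluder-type condition.

**Online Learning with Few Switches:** Against arbitrary losses, optimal regret requires polynomially many switches (Altschuler and Talwar, 2018). Few switches suffice when some expert has almost no loss (Asi et al., 2023). This does not apply directly to noisy rewards, where even the true model has loss linear in $T$.

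**Techniques:** We use the outputs of one estimator as labels for a second learner, as Foster et al. (2024) do for a different purpose. Our potential descends from the algorithm of Littlestone (1988) and the weighted tree potentials of Filmus et al. (2023). The new ingredient is to score trees by Gini impurity, which makes the potential stable under conditioning. Selecting a smallest "heavy" ball follows the metric median of Nemirovski and Yudin (see Hsu and Sabato, 2016). Section 4 uses centroids of log-concave weights, as in the contextual search algorithm of Paes Leme et al. (2022).

## 2 Notations and Problem Setup

We write $[n]=\{1,\dots,n\}$ and $(u)_+=\max\{u,0\}$. Logarithms are natural. The binary entropy is $\mathsf H$, the Bernoulli relative entropy is $\mathrm{kl}$, and mutual information is $I$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$. As is customary, we do not discuss measurability.

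### 2.1 Contextual Bandits with a General Reward Model

Let $\mathcal Z$ be a set of actions, where an action includes its context. At round $t\in[T]$, an adversary who knows the true model and the past offers a finite nonempty set $\mathcal X_t\subset\mathcal Z$. The learner plays $x_t\in\mathcal X_t$ and receives a reward $r_t\in[0,1]$.

A *model* is a map $f:\mathcal Z\to\mathcal Y$, where $(\mathcal Y,\rho)$ is a metric space of diameter at most $1$. The true model $f^\star$ belongs to a known class $\mathcal F$. We consider two cases.

**Mean Models:** Here $\mathcal Y=[0,1]$ with the usual distance. Given the past and $x_t$, the reward has mean $f^\star(x_t)$.

**Distributional Models:** The learner also receives an observation, such as a customer's choice or the trajectory of an episode. Here $\mathcal Y$ is the set of laws of the reward and observation, and $\rho(P,Q)^2=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. Given the past and $x_t$, the feedback has law $f^\star(x_t)$.

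In both cases $\bar f(x)$ denotes the mean reward under $f$, and the regret is
$$R(T)=\mathbb E\sum_{t\in[T]}\Big(\max_{x\in\mathcal X_t}\bar f^\star(x)-\bar f^\star(x_t)\Big).$$

### 2.2 Limited Adaptivity

A *policy* maps each action set to a distribution on it. The learner draws $x_t\sim\pi_t(\mathcal X_t)$, where the policy $\pi_t$ depends on the earlier rounds.

**Rarely-Switching:** A *switch* is a round $t\ge2$ with $\pi_t\neq\pi_{t-1}$. As in Ruan et al. (2021), the learner may monitor all feedback to decide when to switch. An algorithm *makes at most $M$ switches* if its expected number of switches is at most $M$ on every instance.

**Batched:** The learner commits to a policy and a batch length, and sees the feedback only when the batch ends. We allow each length to depend on the earlier batches.

### 2.3 The Dimension $d_\epsilon$

Closed balls $B(y,r)$ and $B(y',r')$ in $\mathcal Y$ are *$\epsilon$-separated* if $\rho(y,y')\ge r+r'+\epsilon$.

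An *$\epsilon$-tree* is a finite rooted binary tree with the following labels. Each internal node $v$ has two children and carries an action $z_v$ and two $\epsilon$-separated balls $B_v^0,B_v^1$. Each leaf carries a model $f\in\mathcal F$, which satisfies $f(z_v)\in B_v^b$ whenever the leaf lies in the subtree of child $b$ of $v$.

We let $d_\epsilon=d_\epsilon(\mathcal F)$ be the largest depth of a complete $\epsilon$-tree. For mean models, balls are intervals, and $d_\epsilon$ is the sequential fat-shattering dimension of Rakhlin et al. (2015).

The leaves of an $\epsilon$-tree are pairwise at least $\epsilon$ apart in the uniform metric. Hence, if $\mathcal N(\alpha)$ is the uniform covering number of $\mathcal F$ at radius $\alpha$,
$$d_\epsilon\le\log_2\mathcal N(\epsilon/3)\le\log_2|\mathcal F|. \tag{1}$$

### 2.4 Online Estimators

An online estimator sees $x_t$, outputs $y_t\in\mathcal Y$, and then sees the feedback. It has *error $\beta$* if
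$$\mathbb E\sum_{t\in[T]}\rho(y_t,f^\star(x_t))^2\le\beta$$
for every $f^\star\in\mathcal F$ and every adaptive choice of actions. For mean models and any $\alpha\in(0,1]$, standard constructions give
$$\beta=2\log\mathcal N(\alpha)+T\alpha^2\qquad\text{or}\qquad\beta=2d_\alpha\log(3T/\alpha)+16T\alpha^2. \tag{2}$$
For a finite class of distributional models, one can take $\beta=\log|\mathcal F|$. We recall the proofs in Lemma A.6.

### 2.5 Exploration Rules

An exploration rule turns a predictor $h:\mathcal Z\to\mathcal Y$ into a policy. Fix $\gamma>0$. For mean models, *inverse gap weighting* (Abe and Long, 1999; Foster and Rakhlin, 2020) is
$$q(x)=\frac1{\lambda+2\gamma\,(\max_{\mathcal X}h-h(x))},\qquad x\in\mathcal X, \tag{3}$$
where $\lambda\in[1,|\mathcal X|]$ makes $q$ sum to one.

For structured action sets we use the minimizing $q$ in the *decision-estimation coefficient*
$$\mathrm{dec}_\gamma=\sup_{\mathcal X,\,h}\ \min_{q}\ \sup_{f\in\mathcal F}\ \mathbb E_{x\sim q}\Big[\max_{\mathcal X}\bar f-\bar f(x)-\gamma\,\rho(f(x),h(x))^2\Big]. \tag{4}$$
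Here $\mathcal X$ ranges over the sets that the adversary may offer. Foster et al. (2021) restrict $h$ to mixtures of models, and we write $\mathrm{dec}^{\rm co}_\gamma$ for their version. The two satisfy $\mathrm{dec}_{4\gamma}\le\mathrm{dec}^{\rm co}_\gamma$ (Lemma A.5).

## 3 `RS-GiniCB`

We first describe the algorithm. Section 3.2 states its guarantees, and Section 3.3 contains some remarks.

> **Algorithm 1: `RS-GiniCB`**
>
> **Inputs:** Class $\mathcal F$, scale $\epsilon>0$, a number $d\ge\max\{1,d_\epsilon\}$, an estimator with error $\beta$, and an exploration rule.
>
> 1. Set $\tau=1+10\beta/d$, $L\equiv0$, $U=0$ and $h=h_L$ (defined in Section 3.1).
> 2. For each $t\in[T]$, perform Steps 3–6.
> 3. Receive $\mathcal X_t$ and draw $x_t$ from the exploration rule applied to $h$.
> 4. Obtain the estimator's output $y_t$ at $x_t$, and pass it the feedback.
> 5. Add $\frac{10}{\tau}\rho(f(x_t),y_t)^2$ to $L(f)$ for all $f\in\mathcal F$. Add $(\rho(h(x_t),y_t)-2\epsilon)_+^2$ to $U$.
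> 6. If $U\ge\tau$, set $h\leftarrow h_L$ and $U\leftarrow0$.

### 3.1 Algorithmic Description

**Denoising:** The estimator in *Step 4* never selects actions. Its outputs serve as labels on which $f^\star$ has expected total loss at most $\beta$. The penalty $L(f)$ records the loss of each model on these labels. The counter $U$ records the loss of the deployed predictor since it was last replaced, and the policy changes only in *Step 6*.

**The Potential:** Let $\nu$ be a distribution on the leaves of an $\epsilon$-tree $\mathsf T$. For an internal node $v$, let $\nu(v)$ be the mass below $v$, and let $p_v$ be the fraction of that mass on the side of child $1$. The *Gini score* is
$$G(\mathsf T,\nu)=\sum_{v}\nu(v)\,p_v(1-p_v).$$
For $V\subset\mathcal F$, define
$$\Phi_L(V)=\sup_{\mathsf T,\nu}\big\{G(\mathsf T,\nu)-\mathbb E_{f\sim\nu}L(f)\big\}, \tag{5}$$
where $\mathsf T$ ranges over $\epsilon$-trees with all leaves in $V$. We set $\Phi_L(\emptyset)=-\infty$ and $\Phi_L=\Phi_L(\mathcal F)$.

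**The Predictor:** A ball $B$ is *heavy* at $z$ if
$$\Phi_L(\{f:f(z)\in B\})>\Phi_L-\tfrac14 .$$
Every ball of radius $1$ is heavy. We choose a heavy ball whose radius is within $\epsilon$ of the infimum of the radii of heavy balls, and let $h_L(z)$ be its center.

The analysis rests on one fact: if $h_L$ accumulates loss $\tau$ on any sequence of labels, then the potential drops by $1/8$. This holds even when the loss is spread over many different actions, none of which is conclusive by itself.

### 3.2 Regret Guarantees for `RS-GiniCB`

The proofs of the following results are in Appendix A.

**Theorem 3.1.** *`RS-GiniCB` makes at most $16d$ switches. Its regret satisfies the following bounds.*

*(a) For mean models with $|\mathcal X_t|\le K$, rule (3) with $\gamma=\sqrt{KT/(350(\beta+d))}$ gives*
$$R(T)\le38\sqrt{KT(\beta+d)}+4\epsilon T .$$

*(b) For either type of model and any $\gamma>0$, rule (4) gives*
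$$R(T)\le T\,\mathrm{dec}_\gamma+\gamma\big(700(\beta+d)+8\epsilon^2T\big).$$

Call a class of mean models *$P$-parametric* if it has the form $\{f_\theta:\theta\in\mathbb R^P,\ \|\theta\|_2\le S\}$ and each $f_\theta(z)$ is $\Lambda$-Lipschitz in $\theta$. This includes GLMs with any Lipschitz link, and ReLU networks with bounded weights and inputs. Let $\ell=\log(2+\Lambda ST)$.

**Corollary 3.2.** *The following guarantees hold against adaptive adversaries.*

| Class | Regret | Switches |
|---|---|---|
| Finite, mean models, $K$ actions | $O(\sqrt{KT\log\lvert\mathcal F\rvert})$ | $O(\log\lvert\mathcal F\rvert)$ |
| $P$-parametric, $K$ actions | $O(\sqrt{KPT\ell})$ | $O(P\ell)$ |
| $P$-parametric, slates | $O(\kappa\sqrt{NK_0PT\ell})$ | $O(P\ell)$ |
| Finite, distributional models | $T\,\mathrm{dec}^{\rm co}_\gamma+O(\gamma\log\lvert\mathcal F\rvert)$ | $O(\log\lvert\mathcal F\rvert)$ |

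*In the third row, a slate $x=(x^1,\dots,x^N)$ takes one of at most $K_0$ items in each of $N$ slots. Its mean is $\mu(\sum_i g^i_\theta(x^i))$, where the item models $g^i_\theta$ are arbitrary and $1/\kappa\le\dot\mu\le1$ on an interval containing all the sums.*

The regret in the first row is optimal in the worst case up to a factor $\sqrt{\log K}$, even among fully adaptive algorithms (Agarwal et al., 2012). The last row applies to episodic reinforcement learning with adversarial contexts. There an action is one of finitely many control policies, and a fixed mixture of actions counts as one deployment.

**Proposition 3.3.** *If the action sets are i.i.d., `RS-GiniCB` can be run in at most $(16d+1)(2+\log_2T)$ batches in expectation, with at most twice the regret.*

### 3.3 Additional Remarks

**Remark 3.4 (Switching rules must look at rewards).** The determinant rule decides when to update without using the rewards observed since the last update. No rule of this kind works in general.

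Let $f_0\equiv\frac14$ and $f_j(z)=\frac14+\frac12\mathbf 1\{z=j\}$ on $\mathcal Z=\{1,2,\dots\}$. Then $d_\epsilon\le1$, so `RS-GiniCB` attains regret $\tilde O(\sqrt{KT})$ with $16$ switches. Now consider a rule of the above kind that makes $M\ge1$ updates. Use $2M$ equal blocks, and in block $j$ offer action $j$ together with an action of known mean $\frac12$.

Under $f_0$, some block $j$ has no update in its interior with probability at least $\frac12$. The runs under $f_0$ and $f_j$ can be coupled to play the same actions in that block on this event. Their regrets sum to $\frac14$ in each of its rounds, so one of them is at least $\frac1{16}\lfloor T/(2M)\rfloor$.

**Remark 3.5 (Computation).** Theorem 3.1 is information-theoretic, and we do not claim that (5) can be computed efficiently. It limits the number of deployed policies, while the estimator still processes every round. The slate bound allows arbitrary item models and needs no diversity assumption. However, it carries a factor $\kappa$, which Goyal et al. (2026) avoid in the leading term for linear item models.

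## 4 `RS-CentroidCB`

For logistic rewards, the potential (5) can be replaced by a log-concave integral. Let $\sigma(u)=1/(1+e^{-u})$. Rewards are Bernoulli with mean $\sigma(x^\top\theta^\star)$, where $x\in\mathbb R^D$, $\|x\|_2\le1$, $\|\theta^\star\|_2\le S$ and $S\ge1$.

### 4.1 Algorithmic Description

The estimator is `AIOLI` (Jézéquel et al., 2020). It runs in polynomial time. On every sequence, its log-loss exceeds that of each $\theta$ with $\|\theta\|_2\le S$ by $O(SD\log(2ST))$. Given its predicted probability $y_t$, define
$$\ell_t(\theta)=\mathrm{kl}\big(y_t,\sigma(x_t^\top\theta)\big).$$
A point is *deep* for a distribution if every closed halfspace containing it has mass at least $1/4$.

> **Algorithm 2: `RS-CentroidCB`**
>
> 1. Set $\tilde\theta=0$ and $U=0$. For each $t\in[T]$, perform Steps 2–4.
> 2. Draw $x_t$ from (3) with $h(x)=\sigma(x^\top\tilde\theta)$.
> 3. Obtain $y_t$, pass $r_t$ to the estimator, and add $\ell_t(\tilde\theta)$ to $U$.
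> 4. If $U\ge S^2$, reset $U$ to $0$. Then replace $\tilde\theta$ by a deep point of the density proportional to $\exp(-S^{-2}\sum_{s\le t}\ell_s(\theta))$ on $\{\|\theta\|_2\le S\}$.

The density in *Step 4* is log-concave, so an average of samples from it is deep with high probability. Sampling is needed only at the switches.

### 4.2 Guarantee for `RS-CentroidCB`

**Theorem 4.1.** *Suppose $|\mathcal X_t|\le K$, and set $\gamma=\sqrt{KT/(S^2D\log(2ST))}$. Then `RS-CentroidCB` runs in time polynomial in $K,D,S,T$, makes $O(D\log(2ST))$ switches, and has*
$$R(T)=O\big(S\sqrt{KDT\log(2ST)}\big).$$

The proof is in Appendix B. In comparison, `RS-GLinCB` (Sawarni et al., 2024) has an update bound and a lower-order regret term that scale with $\kappa$, although its regret does not depend on $K$.

## 5 Lower Bounds

A *baseline* is an action whose mean is the same known number under every model. Adding baselines does not change $d_\epsilon$, so the upper bounds continue to hold. Some device of this kind is needed for a lower bound, since even a rich class may assign equal means to all the actions in $\mathcal Z$.

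A class is *star-shaped* if some $f_0\in\mathcal F$ satisfies $(1-\lambda)f_0+\lambda f\in\mathcal F$ for all $f\in\mathcal F$ and $\lambda\in[0,1]$. Every convex class is star-shaped. Let $k=\lceil25\log(10T)\rceil$. The proofs for this section are in Appendix C.

**Theorem 5.1.** *Let $\mathcal F$ be any class of mean models and let $\epsilon\in[1/T,1]$. The following bounds hold with Bernoulli rewards and an oblivious adversary who offers at most one action of $\mathcal Z$ and one baseline per round.*

*(a) Let $M$ be a nonnegative integer with $16(M+1)\le T$ and $d_\epsilon\ge16(M+1)k$. Every algorithm that makes at most $M$ switches has $R(T)\ge\epsilon T/200$ on some instance. If the models take at most $v\ge2$ distinct values on $\mathcal Z$, then $k$ can be replaced by $\lceil4\log v\rceil$.*

*(b) Suppose that $\mathcal F$ is star-shaped with values in $[\frac14,\frac34]$ and that $d_\epsilon\ge\lceil T\epsilon^2\rceil k$. Every algorithm has $R(T)\ge\epsilon T/(500k)$ on some instance.*

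Let $R^\star(M,T)$ be the minimax regret with at most $M$ switches and at most $K\ge2$ actions per round, with baselines allowed.

**Corollary 5.2.** *Let $\mathcal F$ be star-shaped with values in $[\frac14,\frac34]$. Let $T\ge2$, $M\ge16$, $\epsilon\in[T^{-1/2},1]$ and $m=\min\{M,T\epsilon^2\}$. Then*
$$d_\epsilon\le m/16\ \Longrightarrow\ R^\star(M,T)=O\big(\sqrt{K\log T}\cdot\epsilon T\big),$$
$$d_\epsilon\ge32km\ \Longrightarrow\ R^\star(M,T)=\Omega(\epsilon T/\log T).$$

For example, if $d_\epsilon=\Theta(\epsilon^{-p})$ as $\epsilon\to0$ and $K$ is constant, then
$$R^\star(M,T)=\tilde\Theta\big(T^{\frac{p+1}{p+2}}+T\,M^{-1/p}\big).$$
Bounded linear functions on an infinite-dimensional Hilbert space have $p=2$. Lipschitz functions on $[0,1]^D$ have $p=D$.

**Remark 5.3 (Both switch counts are sharp).** The logarithmic gap between Theorems 3.1 and 5.1(a) cannot be closed in terms of $d_\epsilon$ alone.

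For every class with values in $\{\frac14,\frac34\}$, Theorem 5.1(a) shows that sublinear regret requires $\Omega(d_{1/2})$ switches. So the count in Theorem 3.1 is optimal up to a constant. Taking all such functions on a finite set shows that $O(\log|\mathcal F|)$ is optimal too.

On the other hand, the class of constant functions has $d_\epsilon=\Theta(\log T)$ at $\epsilon=T^{-1/4}$. Sampling for $T^{2/3}$ rounds and then acting greedily uses one switch and has regret $O(T^{2/3})=o(\epsilon T)$. So the factor $k$ in Theorem 5.1(a) is necessary.

## 6 Conclusions

Under adversarial action sets, the number of policy switches that a reward model requires is its sequential fat-shattering dimension, up to one logarithmic factor. With that many switches, the standard fully adaptive regret bounds remain attainable. This covers models whose eluder dimension is exponentially large or infinite.

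Two questions remain open. The first is which classes, beyond logistic rewards, admit a computationally efficient version of the result. The second is which dimension governs the number of batches for structured problems with i.i.d. action sets, where Proposition 3.3 gives only an upper bound.

## A Regret Analysis for `RS-GiniCB`

### A.1 Notations

Let $h_t$ be the predictor used in round $t$, and let $J$ be the number of times the condition in Step 6 holds. Define
$$a_t=(\rho(h_t(x_t),y_t)-2\epsilon)_+,\qquad e_t=(\rho(h_t(x_t),f^\star(x_t))-2\epsilon)_+,$$
$$\mathcal E=\sum_{t\in[T]}\rho(y_t,f^\star(x_t))^2 .$$

### A.2 Proofs of the Guarantees

**Proof of Theorem 3.1.** By Lemma A.1(a), the potential is initially at most $d$. By Lemma A.3, it decreases by at least $1/8$ from each computation of $h_L$ to the next. The tree with the single leaf $f^\star$ shows that, at all times,
$$\Phi_L\ge-L(f^\star)\ge-10\mathcal E/\tau .$$
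Hence $J\le8d+80\mathcal E/\tau$ on every sample path. Since $\mathbb E\,\mathcal E\le\beta$ and $\tau\ge10\beta/d$, we get $\mathbb EJ\le16d$.

Each $a_t$ is at most $1$, so $U\le\tau+1$ whenever it is reset, and $U<\tau$ at the end. Therefore
$$\mathbb E\sum_ta_t^2\le16d(\tau+1)+\tau\le33d+170\beta .$$
The triangle inequality gives $e_t\le a_t+\rho(y_t,f^\star(x_t))$, and so
$$\mathbb E\sum_te_t^2\le2(33d+170\beta)+2\beta\le350(\beta+d). \tag{6}$$

For (a), let $g(x)$ be the point of $[f^\star(x)-2\epsilon,f^\star(x)+2\epsilon]$ nearest to $h_t(x)$. Then $|g-f^\star|\le2\epsilon$ on $\mathcal X_t$, and $|g(x_t)-h_t(x_t)|=e_t$. By Lemma A.4, the expected regret of round $t$ is at most $4\epsilon+K/\gamma+\gamma\,\mathbb Ee_t^2$. Summing and using (6) gives
$$R(T)\le4\epsilon T+2\sqrt{350KT(\beta+d)} .$$

For (b), definition (4) bounds the expected regret of round $t$ by $\mathrm{dec}_\gamma+\gamma\,\mathbb E\rho(h_t(x_t),f^\star(x_t))^2$. The squared distance is at most $2e_t^2+8\epsilon^2$, and (6) completes the proof. ∎

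**Proof of Corollary 3.2.** The case $|\mathcal F|=1$ is trivial. Otherwise take $\epsilon=\alpha=1/T$, and use (1) and the estimators of Section 2.4. For a $P$-parametric class, $\log\mathcal N(\alpha)\le P\log(1+2\Lambda S/\alpha)$. Thus $\beta+d$ is $O(\log|\mathcal F|)$ for finite classes and $O(P\ell)$ for parametric ones. The first two rows now follow from Theorem 3.1(a).

For slates, fix the item sets. The sum $\sum_ig^i_\theta(x^i)$ is a linear function of the indicator vector of the chosen items, which has dimension at most $NK_0$. Lemma A.5(b) gives $\mathrm{dec}_\gamma\le\kappa^2NK_0/\gamma$, and we optimize $\gamma$ in Theorem 3.1(b).

For the last row, run the algorithm with parameter $4\gamma$ and apply Lemma A.5(a). ∎

**Proof of Proposition 3.3.** Run each new policy in batches of lengths $1,1,2,4,\dots$. After each batch, feed its rounds in order to Algorithm 1. As soon as the condition in Step 6 holds, discard the rest of that batch and start again with the new policy.

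Because the action sets are i.i.d., the rounds that are fed have the law of an ordinary run of Algorithm 1. A policy that lasts $n$ rounds in that run is played for fewer than $2n$ rounds, in at most $2+\log_2T$ batches.

In both runs, the regret equals $\mathbb E\sum_t\bar r(\pi_t)$, where $\bar r(\pi)\ge0$ is the expected regret of $\pi$ on a fresh action set. The regret therefore at most doubles. Stopping after $T$ real rounds only removes nonnegative terms. ∎

### A.3 Supporting Lemmas for Theorem 3.1

Deleting the leaves of mass zero from an $\epsilon$-tree, and contracting nodes left with one child, gives an $\epsilon$-tree with the same Gini score. So in (5) it is enough that $\nu$ be supported on $V$.

**Lemma A.1.** *The Gini score has the following properties.*

*(a) $G(\mathsf T,\nu)\le d_\epsilon$.*

*(b) If two weighted trees with scores $G_0,G_1$ are joined under a new root, each with mass $\frac12$, the resulting score is $\frac14+\frac12(G_0+G_1)$.*

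*(c) Let $A$ be a set of leaves with $\nu(A)=w$, and let $\nu_A,\nu_{A^c}$ be the conditional distributions. Then*
$$G(\mathsf T,\nu)\le w\,G(\mathsf T,\nu_A)+(1-w)\,G(\mathsf T,\nu_{A^c})+\tfrac12\mathsf H(w),$$
*where terms of weight zero are omitted.*

*Proof.* (a) Give each leaf rank $0$. If the children of a node have ranks $r_0,r_1$, give it rank $r_0+1$ when $r_0=r_1$, and rank $\max\{r_0,r_1\}$ otherwise. By induction, a subtree of rank $r$ contains a complete $\epsilon$-tree of depth $r$ on a subset of its leaves. So the root has rank at most $d_\epsilon$.

Ranks do not increase along a path from the root. Each internal node has a child of strictly smaller rank, and we mark one such child. The number $p_v(1-p_v)$ is at most the probability of moving from $v$ to its marked child. Hence $G$ is at most the expected number of marked steps on the path to a leaf drawn from $\nu$. Every path has at most $d_\epsilon$ marked steps.

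(b) The root contributes $\frac14$, and all other masses are halved.

(c) Draw a leaf from $\nu$, and let $\zeta$ indicate whether it lies in $A$. Condition on the path reaching $v$, and let $\xi_v\in\{0,1\}$ be its next step. Subscripts $v$ below denote this conditioning. The law of total variance and Pinsker's inequality give
$$\begin{aligned}p_v(1-p_v)&=\mathbb E_v\big[\mathrm{Var}_v(\xi_v\mid\zeta)\big]+\mathbb E_v\big[(\mathbb E_v[\xi_v\mid\zeta]-p_v)^2\big]\\&\le\mathbb E_v\big[\mathrm{Var}_v(\xi_v\mid\zeta)\big]+\tfrac12I_v(\zeta;\xi_v).\end{aligned}$$
Multiply by $\nu(v)$ and sum over $v$. The first terms sum to $wG(\mathsf T,\nu_A)+(1-w)G(\mathsf T,\nu_{A^c})$. By the chain rule, $\sum_v\nu(v)I_v(\zeta;\xi_v)$ is the information that the whole path carries about $\zeta$, which equals $\mathsf H(w)$. ∎

**Lemma A.2.** *Let $z\in\mathcal Z$ and $y\in\mathcal Y$, and suppose $a=\rho(h_L(z),y)-2\epsilon>0$. Then $B(y,a/2)$ is not heavy at $z$.*

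*Proof.* We first show that two heavy balls cannot be $\epsilon$-separated. If they were, choose for each a weighted tree whose leaves map $z$ into that ball and whose value in (5) exceeds $\Phi_L-\frac14$. Joining the two at a root labelled $z$ gives an $\epsilon$-tree. By Lemma A.1(b) its value exceeds $\Phi_L$, which is impossible.

Now suppose that $B(y,a/2)$ is heavy. The heavy ball chosen around $h_L(z)$ then has radius at most $a/2+\epsilon$. The two balls are not $\epsilon$-separated, so
$$\rho(h_L(z),y)<(a/2+\epsilon)+a/2+\epsilon=a+2\epsilon,$$
which contradicts the definition of $a$. ∎

**Lemma A.3.** *Let $(z_s,y_s)$ be a finite sequence, and put $a_s=(\rho(h_L(z_s),y_s)-2\epsilon)_+$. Let*
$$L'(f)=L(f)+\frac{10}\tau\sum_s\rho(f(z_s),y_s)^2 .$$
*If $\sum_sa_s^2\ge\tau$, then $\Phi_{L'}\le\Phi_L-\frac18$.*

*Proof.* Fix any weighted $\epsilon$-tree $(\mathsf T,\nu)$. For each $s$ with $a_s>0$, let $A_s$ be the set of leaves $f$ with $f(z_s)\in B(y_s,a_s/2)$. We distinguish two cases.

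Suppose first that $w=\nu(A_s)\ge0.95$ for some $s$. By Lemma A.2, the value of $\nu_{A_s}$ in (5) is at most $\Phi_L-\frac14$. The value of $\nu_{A_s^c}$ is at most $\Phi_L$. Since $L'\ge L$ and $\mathsf H(w)\le\mathsf H(0.95)<0.2$, Lemma A.1(c) gives
$$G(\mathsf T,\nu)-\mathbb E_\nu L'\le\Phi_L-\tfrac w4+\tfrac12\mathsf H(w)\le\Phi_L-0.2375+0.1\le\Phi_L-\tfrac18 .$$

Otherwise, every $s$ satisfies
$$\mathbb E_\nu\,\rho(f(z_s),y_s)^2\ge0.05\cdot a_s^2/4=a_s^2/80 .$$
Hence $\mathbb E_\nu[L'-L]\ge\frac{10}{\tau}\cdot\frac{\tau}{80}=\frac18$, and again $G(\mathsf T,\nu)-\mathbb E_\nu L'\le\Phi_L-\frac18$.

Taking the supremum over $(\mathsf T,\nu)$ proves the lemma. ∎

### A.4 Other Relevant Lemmas

The results of this subsection are known. We include their proofs for completeness.

**Lemma A.4** (Foster and Rakhlin, 2020). *Let $|\mathcal X|\le K$ and let $q$ be given by (3). For every $g:\mathcal X\to\mathbb R$,*
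$$\max_{\mathcal X}g-\mathbb E_qg\le K/\gamma+\gamma\,\mathbb E_q(g-h)^2 .$$

*Proof.* Let $x^\star$ maximize $g$, and put $Z=\mathbb E_q(g-h)^2$. The left side is the sum of three terms. The first is $\mathbb E_q[\max h-h]\le\frac{K-1}{2\gamma}$. The second is $\mathbb E_q[h-g]\le\frac\gamma2Z+\frac1{2\gamma}$. The third is
$$g(x^\star)-\max h\le\frac\gamma2Z+\frac1{2\gamma q(x^\star)}-(\max h-h(x^\star))=\frac\gamma2Z+\frac\lambda{2\gamma}.$$
Adding them and using $\lambda\le K$ gives the claim. ∎

**Lemma A.5** (after Foster et al., 2023, and Russo and Van Roy, 2016).

*(a) $\mathrm{dec}_{4\gamma}\le\mathrm{dec}^{\rm co}_\gamma$.*

*(b) Suppose that on each action set the mean models have the form $f(x)=\mu(\vartheta_f^\top\varphi(x))$, with $\varphi(x)\in\mathbb R^A$ and $1/\kappa\le\dot\mu\le1$. Then $\mathrm{dec}_\gamma\le\kappa^2A/\gamma$.*

*Proof.* Fix $\mathcal X$ and $h$. Since $\mathcal X$ is finite, the minimax theorem allows us to choose $q$ after seeing a finitely supported prior $\nu$ on $\mathcal F$. For independent $f,f'\sim\nu$ and every $x$,
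$$\mathbb E\rho(f(x),f'(x))^2\le4\,\mathbb E\rho(f(x),h(x))^2. \tag{7}$$

(a) Let $f_\nu$ be the mixture. By convexity of $\rho^2$, the left side of (7) is at least $\mathbb E\rho(f(x),f_\nu(x))^2$. So the minimizer $q$ for the predictor $f_\nu$ and parameter $\gamma$ has value at most $\mathrm{dec}^{\rm co}_\gamma$ against $\nu$ for the predictor $h$ and parameter $4\gamma$.

(b) Let $x_f$ maximize $f$, let $q$ be the law of $x_f$, and put $\Sigma=\mathbb E_q[\varphi\varphi^\top]$. The average regret of $q$ is
$$\begin{aligned}\mathbb E[f(x_f)-f'(x_f)]&\le\mathbb E\big[\|\vartheta_f-\vartheta_{f'}\|_\Sigma\,\|\varphi(x_f)\|_{\Sigma^+}\big]\\&\le\sqrt{A\,\mathbb E\|\vartheta_f-\vartheta_{f'}\|_\Sigma^2},\end{aligned}$$
where $\Sigma^+$ is the pseudoinverse. Let $Z=\mathbb E_\nu\mathbb E_q(f-h)^2$. By the lower bound on $\dot\mu$ and (7), the right side is at most $2\kappa\sqrt{AZ}\le\kappa^2A/\gamma+\gamma Z$. ∎

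**Lemma A.6** (after Ben-David et al., 2009, and Rakhlin et al., 2015). *The errors stated in Section 2.4 are attainable.*

*Proof.* For distributional models, use the Bayes mixture with a uniform prior. Its log-loss exceeds that of $f^\star$ by at most $\log|\mathcal F|$ on every sequence. Taking expectations bounds the sum of the relative entropies, each of which is at least $\rho^2$.

For mean models, exponentially weighted averaging of $n$ experts has square-loss regret at most $2\log n$ on every sequence in $[0,1]$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3). Suppose that on every sequence some expert predicts $u_1,\dots,u_T$, where $u_t$ is determined by $f^\star$ and $x_1,\dots,x_t$. Taking expectations shows that the error is at most
$$2\log n+\mathbb E\sum_t(u_t-f^\star(x_t))^2 .$$
Using a uniform cover as the set of experts gives the first bound in (2).

For the second bound, consider the grid $\alpha\mathbb Z\cap[0,1]$. Write $V_{z,y}=\{f\in V:|f(z)-y|\le\alpha\}$, and set $d_\alpha(\emptyset)=-1$. An expert is a list of at most $d_\alpha$ rounds, each with a grid value, so there are at most $(3T/\alpha)^{d_\alpha}$ experts.

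An expert keeps a set $V$, initially $\mathcal F$. By default it predicts a grid point $y$ maximizing $d_\alpha(V_{x_t,y})$. In a listed round with value $y^\circ$, it predicts $y^\circ$ and replaces $V$ by $V_{x_t,y^\circ}$.

List a round whenever the default prediction $y$ is more than $4\alpha$ from $f^\star(x_t)$, and give it a value $y^\circ$ within $\alpha$ of $f^\star(x_t)$. Then $f^\star$ stays in $V$. The balls $B(y,\alpha)$ and $B(y^\circ,\alpha)$ are $\alpha$-separated, so $V_{x_t,y}$ and $V_{x_t,y^\circ}$ cannot both have dimension $d_\alpha(V)$. By the choice of $y$, the dimension drops in each listed round. At most $d_\alpha$ rounds are therefore listed, and the resulting expert is always within $4\alpha$ of $f^\star(x_t)$. ∎

## B Regret Analysis for `RS-CentroidCB`

**Proof of Theorem 4.1.** Let $\Theta=\{\|\theta\|_2\le S\}$ and $p_t=\sigma(x_t^\top\theta^\star)$. Each $\ell_t$ is convex and $1$-Lipschitz, and takes values in $[0,S+1]$ on $\Theta$.

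*Loss of the true parameter.* The guarantee of `AIOLI` gives
$$\mathbb E\sum_t\mathrm{kl}(p_t,y_t)=O(SD\log(2ST)). \tag{8}$$
If $dP/dQ\le V$, then $\mathrm{KL}(P\|Q)\le(2+\log V)\int(\sqrt{dP}-\sqrt{dQ})^2$ (Yang and Barron, 1998, Lemma 4). The integral is at most $\mathrm{KL}(Q\|P)$. Since $p_t$ and $1-p_t$ are at least $e^{-S-1}$, we obtain $\ell_t(\theta^\star)\le(S+3)\,\mathrm{kl}(p_t,y_t)$. Hence
$$S^{-2}\,\mathbb E\sum_t\ell_t(\theta^\star)=O(D\log(2ST)). \tag{9}$$

*Computing deep points.* We use three facts from Lovász and Vempala (2007):

- A halfspace containing the mean of a log-concave distribution has mass at least $1/e$.
- A one-dimensional log-concave density of variance $1$ is bounded by $1$.
- A log-concave density on a ball, with an evaluable and polynomially Lipschitz logarithm, can be sampled to inverse polynomial total variation error in polynomial time.

By the first two facts, any point within Mahalanobis distance $0.1$ of the mean is deep. The average of $n$ samples has expected squared Mahalanobis error $D/n$. Taking $n=200DT^2$ sufficiently accurate samples, each update fails with probability at most $T^{-2}$. The initial point $0$ is deep for the uniform distribution on $\Theta$.

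Some update fails with probability at most $1/T$. This adds at most $1$ to the expected number of switches and to the expected squared error. We bound both on the remaining event.

*Number of switches.* Let $W_t=\int_\Theta\exp(-S^{-2}\sum_{s\le t}\ell_s)$. Consider the rounds $s$ between two consecutive updates, so that $U=\sum_s\ell_s(\tilde\theta)\ge S^2$. By convexity, $\ell_s\ge\ell_s(\tilde\theta)$ on some closed halfspace $H_s$ containing $\tilde\theta$. Define
$$Y(\theta)=\frac1U\sum_s\ell_s(\tilde\theta)\,\mathbf 1\{\theta\in H_s\}\in[0,1].$$
Then $S^{-2}\sum_s\ell_s(\theta)\ge Y(\theta)$. Under the density at the earlier update, $\mathbb EY\ge\frac14$, because $\tilde\theta$ is deep. So over these rounds $W$ is multiplied by at most
$$\mathbb Ee^{-Y}\le1-\tfrac14(1-1/e)\le e^{-1/6}.$$

Shrinking $\Theta$ towards $\theta^\star$ by the factor $1/(2ST)$ gives a subset of $\Theta$ on which $\sum_t\ell_t\le\sum_t\ell_t(\theta^\star)+1$. This bounds $W_T/W_0$ from below. The number $J$ of updates therefore satisfies
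$$J/6\le D\log(2ST)+1+S^{-2}\sum_t\ell_t(\theta^\star).$$
By (9), its expectation is $O(D\log(2ST))$.

*Regret.* The deployed parameters $\tilde\theta_t$ have total loss $\sum_t\ell_t(\tilde\theta_t)\le(J+1)(S^2+S+1)$. Pinsker's inequality gives
$$(p_t-\sigma(x_t^\top\tilde\theta_t))^2\le\mathrm{kl}(p_t,y_t)+\ell_t(\tilde\theta_t).$$
With (8), the expected total squared error is $O(S^2D\log(2ST))$. Lemma A.4 and the choice of $\gamma$ complete the proof. ∎

## C Proofs of the Lower Bounds

Presenting consecutive nodes of an $\epsilon$-tree does not give a lower bound, because the mean at one node can reveal later branches. We instead present one random node from every $k$ levels. Each presented mean reveals only $O(\log T)$ bits, so most of the tested branches are still uncertain when they are reached.

### C.1 Notations

Let $m\le T$ be an integer with $d_\epsilon\ge mk$, and put $n=\lfloor T/m\rfloor\ge T/(2m)$. Let $\omega=(10T)^{-6}$, and let $[y]_\omega$ denote $y$ rounded down to a multiple of $\omega$. Note that $k\ge4\log(1+1/\omega)$.

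Fix a complete $\epsilon$-tree of depth $mk$. Draw a uniform path $b\in\{0,1\}^{mk}$, and let $f$ be its leaf. Independently for each $j\in[m]$, draw $l_j$ uniformly from $\{(j-1)k+1,\dots,jk\}$. Let $z_j$ be the action at the node reached by $b_{<l_j}$, and define
$$X_j=[f(z_j)]_\omega,\qquad\mathcal G_j=(l_{\le j},\ b_{<l_j},\ X_{<j}).$$
Using fresh randomness, draw $X_j'$ from the conditional law of $X_j$ given $\mathcal G_j$. Put $\Delta_j=|X_j-X_j'|/2$, and call $j$ *good* if $\Delta_j\ge\epsilon/4$.

**The instance with scale $\lambda$:** The true model is $(1-\lambda)f_0+\lambda f$. In part (a) we use only $\lambda=1$, so $f_0$ plays no role there. Block $j$ lasts $n$ rounds and offers $z_j$ together with a baseline of mean
$$s_j=(1-\lambda)f_0(z_j)+\lambda(X_j+X_j')/2 .$$
Any remaining rounds offer a single action. The whole instance is drawn before play begins.

**Rounding:** We analyze the instance in which $z_j$ has mean $(1-\lambda)f_0(z_j)+\lambda X_j=s_j\pm\lambda\Delta_j$. The true and rounded runs can be coupled to agree with probability at least $1-T\omega$. Their expected numbers of switches thus differ by at most $1$. Since $\epsilon T\ge1$ and $k\le60T$, their regrets differ by at most
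$$2T^2\omega\le\epsilon T/(5000k). \tag{10}$$

**Symmetry:** Let $\mathcal H_j$ consist of $\mathcal G_j$, the unordered pair $\{X_j,X_j'\}$, the history before block $j$, and the first policy of that block. In the rounded instance, this history and policy are functions of $\mathcal G_j$ and independent randomness. Also, $X_j$ and $X'_j$ are i.i.d. given $\mathcal G_j$. Hence, given $\mathcal H_j$, the two means $s_j\pm\lambda\Delta_j$ are equally likely.

### C.2 Proofs of Theorem 5.1 and Corollary 5.2

**Proof of Theorem 5.1(a).** Take $m=16(M+1)$ and $\lambda=1$. Let $W_j$ be the event that the policy is not constant during block $j$, so that $\sum_j\mathbb P(W_j)\le M+1$.

Let $w_j$ be the probability that the first policy of block $j$ assigns to the worse action. By symmetry, $\mathbb E[w_j\mid\mathcal H_j]=\frac12$ when $j$ is good. Each round of block $j$ therefore has expected regret at least
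$$\frac\epsilon4\,\mathbb E\big[w_j\mathbf 1\{j\text{ good}\}\mathbf 1\{W_j^c\}\big]\ge\frac\epsilon4\Big(\frac12\mathbb P(j\text{ good})-\mathbb P(W_j)\Big).$$
By Lemma C.1, the total regret is at least
$$\frac{n\epsilon}4\Big(\frac m8-\frac m{16}\Big)\ge\frac{\epsilon T}{128}.$$
After subtracting (10), the average regret on the true instances is at least $\epsilon T/200$. So some instance has at least this regret.

If the models take at most $v$ values, the same construction works with $\lceil4\log v\rceil$ levels per block, by the last sentence of Lemma C.1. ∎

**Proof of Theorem 5.1(b).** Take $m=\lceil T\epsilon^2\rceil$, so that $1/\sqrt n\ge\epsilon$. Condition on $\mathcal H_j$. The two possible means lie in $[\frac14,\frac34]$, so one observation has relative entropy at most $\frac{16}3(2\lambda\Delta_j)^2\le22\lambda^2\Delta_j^2$.

Suppose $\lambda\Delta_j\le1/(7\sqrt n)$. By the chain rule and Pinsker's inequality, the two laws of block $j$ are within total variation distance $\sqrt{11/49}<\frac12$. In each round the learner then plays the worse action with probability at least $\frac14$. The regret of the block is thus at least $n\lambda\Delta_j/4$.

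Let $\lambda$ range over $\{2^{-i}:0\le i\le\lceil\log_2(7\sqrt T)\rceil\}$, a set of at most $k$ values. The law of $\Delta_j$ does not depend on $\lambda$. If $j$ is good, the largest such $\lambda$ with $\lambda\Delta_j\le1/(7\sqrt n)$ satisfies
$$\lambda\Delta_j\ge\min\{\Delta_j,\ 1/(14\sqrt n)\}\ge\epsilon/14 .$$
By Lemma C.1, the regrets summed over all $\lambda$ are at least
$$\frac m4\cdot\frac n4\cdot\frac\epsilon{14}\ge\frac{\epsilon T}{448}.$$
Some $\lambda$ therefore gives regret at least $\epsilon T/(448k)$. Subtracting (10) leaves at least $\epsilon T/(500k)$. ∎

**Proof of Corollary 5.2.** For the upper bound, $d=\max\{1,d_\epsilon\}$ satisfies $16d\le M$ and $d\le T\epsilon^2$. The second estimator in (2), with $\alpha=\epsilon$, has $\beta=O(T\epsilon^2\log T)$. Theorem 3.1(a) gives the claim.

For the lower bound, suppose first that $M<T\epsilon^2$ and $16(M+1)\le T$. Then $d_\epsilon\ge32kM\ge16(M+1)k$, and Theorem 5.1(a) applies. In every other case $32\min\{M,T\epsilon^2\}\ge\lceil T\epsilon^2\rceil$, and Theorem 5.1(b) applies. ∎

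### C.3 Supporting Lemma for Theorem 5.1

**Lemma C.1.** *We have $\sum_{j\in[m]}\mathbb P(j\text{ good})\ge m/4$. This requires only that $k$ be at least four times the logarithm of the number of possible values of each $X_j$.*

*Proof.* Let $u_j=\mathbb P(b_{l_j}=1\mid\mathcal G_j)$. Given $\mathcal G_j$, the values $X_j$ and $X_j'$ come from opposite children of the tested node with probability
$$2u_j(1-u_j)=\tfrac12-2(u_j-\tfrac12)^2 .$$
In that case $|X_j-X_j'|\ge\epsilon-\omega\ge\epsilon/2$, so $j$ is good.

Write $l=(l_1,\dots,l_m)$ and $X=(X_1,\dots,X_m)$. The indices $l_{\ge j}$ are independent of $(b,l_{<j},X_{<j})$. Each $b_i$ is uniform given $b_{<i}$ and $l$. Averaging over $l_j$ and applying Pinsker's inequality gives
$$\begin{aligned}2\,\mathbb E(u_j-\tfrac12)^2&\le\frac1k\sum_{i=(j-1)k+1}^{jk}I(b_i;X_{<j}\mid b_{<i},l)\\&\le\frac1k\sum_{i=(j-1)k+1}^{jk}I(b_i;X\mid b_{<i},l).\end{aligned}$$
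By the chain rule, the sum of the right side over $j$ equals $I(b;X\mid l)/k$. This is at most the entropy of $X$ divided by $k$, hence at most $m/4$. Therefore $\sum_j\mathbb P(j\text{ good})\ge m/2-m/4=m/4$. ∎
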